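# A threshold for Bayesian adaptation with finitely many hyperparameters in multivariate inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mildly ill-posed inverse problems in the multivariate white noise model, with centred Gaussian priors that are diagonal in the singular basis. For singular values and Sobolev weights of polynomial type we compute a critical regularity $\beta_c\in[0,\infty]$. At almost every regularity below $\beta_c$, any family of such priors with finitely many hyperparameters (formally, of bounded pseudo-dimension) misses the minimax rate by a power of $n$, whichever hyperprior or penalized marginal likelihood tunes it. On any half-line starting above $\beta_c$, a suitable such family adapts up to logarithmic factors. The critical value is zero in dimension one and in direct problems, but positive already for ordinary Sobolev balls and integration in one of two variables. In standard anisotropic inverse problems, priors with squared exponential spectra and learned length scales fail at all but countably many regularities. A single hierarchical prior with an unbounded number of hyperparameters attains the minimax risk, up to constants, in all these problems.

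## 1. Introduction

A Gaussian prior for an inverse problem usually comes with a few hyperparameters, such as an amplitude, a smoothness index and some length scales. They are fitted by marginal likelihood or given a prior of their own. The likelihood, however, only measures how well the transformed signal is fitted, while the goal is to recover the signal itself. It is therefore not evident that this way of tuning should work.

Knapik, Szabó, van der Vaart and van Zanten [12] proved that it does work when the singular values are of order $i^{-p}$ and the prior variances are $i^{-1-2\alpha}$. Learning the single number $\alpha$ gives the minimax rate over all Sobolev balls, up to a slowly varying factor. Adaptation has since been established for other priors [1, 10, 11, 14], for operators that are smoothing relative to a regularity scale [7], and in nonlinear problems [20]. In direct problems there is a general theory of marginal likelihood tuning [16], and one length scale per coordinate suffices to adapt to anisotropic smoothness [2]. Negative results are known for specific procedures, for instance for linear functionals [17] and in operator learning [19]. These leave open the possibility that a better parametric family, or a better hyperprior, repairs the defect.

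This work suggests that one unknown degree of smoothness can always be learned through a few well-chosen hyperparameters, at least for global quadratic loss. We show that this is false, and determine when it fails.

We observe
$$
Y_i=\kappa_i\mu_i+n^{-1/2}Z_i,\qquad i\in\mathbb N^d, \tag{1.1}
$$
with independent standard normal $Z_i$. The known singular values $\kappa_i>0$ and the Sobolev norms are of polynomial type:
$$
\kappa_i^{-1}\asymp\max_{a\in\mathcal P}i^a,\qquad b_i=\max_{a\in\mathcal B}i^a,\qquad \|\mu\|_\beta^2=\sum_i b_i^{2\beta}\mu_i^2 . \tag{1.2}
$$
Here $i^a=\prod_k i_k^{a_k}$, the sets $\mathcal P,\mathcal B\subset[0,\infty)^d$ are finite and nonempty, and $b_i\to\infty$. This covers isotropic, anisotropic and mixed smoothness, and periodic versions of the anisotropic deconvolution problems with ordinary smooth errors in [4]. Only the scalar $\beta$ and the radius of the ball are unknown.

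The main result, Theorems 2.2 and 2.3, is a threshold $\beta_c$ computed from $\mathcal P$ and $\mathcal B$. Below it, no family of centred diagonal Gaussian priors of bounded pseudo-dimension adapts under empirical or hierarchical Bayes tuning. This holds even if the family and the hyperprior are designed with knowledge of $n$, the operator and the Sobolev scale. On any half-line starting above the threshold, such a design is possible. For ordinary Sobolev balls and $\kappa_i\asymp\prod_k i_k^{-p_k}$,
$$
\beta_c=\frac{\sum_{k}(p_{\max}-p_k)}{1+2p_{\max}},\qquad p_{\max}=\max_kp_k. \tag{1.3}
$$
The obstruction lies in the use of the marginal likelihood. A one-parameter family adapts to every $\beta$, up to logarithmic factors, when it is tuned in another way (Corollary 2.6).

Two further results complete the picture. Theorem 2.4 concerns priors with decreasing log-concave spectra, such as the series version of the prior in [2], and sums of boundedly many of them. In two standard classes of inverse problems they fail throughout the range of regularities, with at most countably many exceptions. Theorem 2.5 shows that the lattice generated by rectangular spectra carries a hyperprior that is minimax in every problem of the form (1.1)–(1.2).

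The lower bounds start from a monotonicity property shared by all likelihood-based tuning rules. A strong signal in one group of coordinates determines how that group is shrunk, and much weaker signals elsewhere cannot overrule it. Below $\beta_c$ there are arbitrarily many groups that matter for the loss but have different orders of magnitude in the likelihood. An adaptive procedure must decide on these groups separately, and a finite-dimensional family has too few members to record the decisions.

Section 2 states the results and Section 3 computes $\beta_c$ in examples. Sections 4–8 contain the proofs, and Section 9 three auxiliary lemmas.

### 1.1. Notation

We put $\mathbb N=\{1,2,\dots\}$ and $|x|=\sum_kx_k$ for $x\in[0,\infty)^d$. Inequalities between vectors and the expressions $\log i$ and $n^x$ are read coordinatewise. The $\ell_2$-norm is $\|\cdot\|$, and $\|\mu\|_I^2=\sum_{i\in I}\mu_i^2$. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided bounds up to constants that do not depend on $n$ or on the running indices. Expectation under the true parameter $\mu_0$ is $\mathrm E_0$. We write
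$$
\sigma_i=(\sqrt n\,\kappa_i)^{-1},\qquad \theta_i=\mu_{0,i}/\sigma_i,\qquad X_i=\sqrt n\,Y_i=\theta_i+Z_i .
$$

## 2. Main results

### 2.1. Description of the procedures

A *profile* is a summable array $\lambda=(\lambda_i)$ of nonnegative numbers. It defines the prior $\Pi_\lambda=\bigotimes_iN(0,\lambda_i)$. With $w_i=w_i(\lambda)=\lambda_i/(\lambda_i+\sigma_i^2)$, the posterior and the marginal log-likelihood are
$$
\Pi_\lambda(\cdot\mid Y)=\bigotimes_iN(\sigma_iw_iX_i,\ \sigma_i^2w_i),\qquad
\ell_n(\lambda)=\tfrac12\sum_i\big(w_iX_i^2+\log(1-w_i)\big). \tag{2.1}
$$

Let $\Lambda_n$ be a set of profiles. A *Bayes procedure on $\Lambda_n$* is a random measure
$$
\Pi(\cdot\mid Y)=\int\Pi_\lambda(\cdot\mid Y)\,q_n(d\lambda\mid Y)
$$
of one of two kinds.

- *Hierarchical Bayes:* $q_n(d\lambda\mid Y)\propto e^{\ell_n(\lambda)}\pi_n(d\lambda)$, for a probability measure $\pi_n$ on $\Lambda_n$.
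- *Empirical Bayes:* $q_n(\cdot\mid Y)$ is the point mass at a measurable maximizer of $\ell_n-\mathrm{pen}_n$ over $\Lambda_n$. The penalty is any deterministic function, possibly zero. The maximum is assumed to be finite and attained almost surely.

We measure the size of a family by its pseudo-dimension $\dim\Lambda$. This is the largest $\nu$ for which there are indices $i^1,\dots,i^\nu$ and thresholds $t_1,\dots,t_\nu$ such that the vector $(1\{\lambda_{i^j}>t_j\})_{j\le\nu}$ takes all $2^\nu$ values as $\lambda$ ranges over $\Lambda$.

Suppose that $\lambda_i=f(i,\alpha,n)$ with $\alpha\in\mathbb R^m$, where $f$ is a fixed formula built from arithmetic operations, exponentials, logarithms and inequalities. Then $\sup_n\dim\Lambda_n<\infty$, because the real exponential field is o-minimal [18] and definable families in o-minimal structures are Vapnik–Chervonenkis classes [13]. The priors of [12] are of this kind. So are Matérn spectra with free amplitude, smoothness and length scales, and sums, products and rectangular truncations of a fixed number of them.

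The lower bounds use the tuning rule only through the following lemma.

**Lemma 2.1.** *Let $X,X'$ be two values of the normalized data at which a Bayes procedure is defined, and which differ in finitely many coordinates. Draw $\lambda$ and $\lambda'$ independently from the corresponding measures $q_n$. Then, with probability at least $1-1/n$,*
$$
\sum_i(X_i^2-X_i'^2)\big(w_i(\lambda)-w_i(\lambda')\big)\ge-2\log n .
$$

For maximizers this is the two-point case of cyclic monotonicity, familiar from mechanism design [15].

### 2.2. Adaptation with finitely many hyperparameters

For $x\in[0,\infty)^d$ define
$$
P(x)=\max_{a\in\mathcal P}\langle a,x\rangle,\qquad B(x)=\max_{a\in\mathcal B}\langle a,x\rangle,\qquad V(x)=|x|+2P(x),\qquad H=\max_{x\ne0}\frac{V(x)}{B(x)} .
$$
The block of indices $n^x\le i<2n^x$ has about $n^{|x|}$ elements. Its Sobolev weights are of order $n^{B(x)}$ and its total noise variance is of order $n^{V(x)-1}$. Up to a logarithmic factor, the minimax rate over $\{\|\mu\|_\beta\le R\}$ is
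$$
\varepsilon_n(\beta)=n^{-\beta/(2\beta+H)};
$$
see Lemma 9.2. A procedure *contracts at rate $\delta_n$* over this ball if
$$
\sup_{\|\mu_0\|_\beta\le R}\mathrm E_0\,\Pi\big(\|\mu-\mu_0\|\ge\delta_n\mid Y\big)\to0 .
$$
It *attains the minimax exponent at $\beta$* if it contracts at rate $n^\eta\varepsilon_n(\beta)$ over the unit ball for every $\eta>0$.

Let $\mathcal S=\{x\ge0:V(x)=H\}$. We have $B\ge1$ on $\mathcal S$, and the points of $\mathcal X=\{x\in\mathcal S:B(x)=1\}$ are the least favourable directions. Consider the condition
$$
-H\big(B(x)-1\big)\le|x|-|x^*|\le2\beta\big(B(x)-1\big). \tag{2.2}
$$
The *critical regularity* $\beta_c$ is the infimum of all $\beta>0$ such that every $x^*\in\mathcal X$ has a neighbourhood in $\mathcal S$ on which (2.2) holds. If there is no such $\beta$, then $\beta_c=\infty$.

**Theorem 2.2.** *Assume (1.2) and $\sup_n\dim\Lambda_n<\infty$. For any sequence of Bayes procedures on $\Lambda_n$, the set of $\beta\in(0,\beta_c)$ at which the minimax exponent is attained has Lebesgue measure zero.*

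The next theorem shows that the threshold is sharp. It also shows that the power of $n$ lost below the threshold can be made small by adding hyperparameters.

**Theorem 2.3.** *Assume (1.2).*

*(i) For every $\beta_0>\beta_c$ there are families with $\sup_n\dim\Lambda_n<\infty$ and hyperpriors $\pi_n$ whose posteriors contract at rate $(\log n)^{d+2}\varepsilon_n(\beta)$, for all $\beta\ge\beta_0$ and $R>0$.*

*(ii) For every $\eta>0$ there are such families and hyperpriors whose posteriors contract at rate $n^\eta\varepsilon_n(\beta)$, for all $\beta,R>0$.*

*Both statements also hold for empirical Bayes with $\mathrm{pen}_n=-\log\pi_n$.*

### 2.3. Length scales and lattices

Familiar priors can fail far above $\beta_c$. Let $\mathcal L_m$ be the set of profiles that are a sum or a maximum of $m$ functions on $[1,\infty)^d$, each log-concave and nonincreasing in every coordinate. The class $\mathcal L_1$ contains the squared exponential spectra $\tau\exp(-\sum_k i_k^2/N_k^2)$ and the rectangular truncations $\tau1\{i\le N\}$. No bound on the pseudo-dimension is imposed.

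**Theorem 2.4.** *Let $d\ge2$ and $b_i=\max_ki_k^{\gamma_k}$, with all $\gamma_k>0$. Suppose that either*

*(a) $\kappa_i\asymp|i|^{-p}$ with $p>0$, and the $\gamma_k$ are not all equal; or*

*(b) $\kappa_i\asymp\prod_ki_k^{-p_k}$, where the $p_k\ge0$ are not all zero.*

*Then, for any fixed $m$, every sequence of Bayes procedures on subsets of $\mathcal L_m$ attains the minimax exponent for at most countably many $\beta>0$.*

Both obstructions disappear when the family is closed under maxima. For $j\in\{0,1,\dots\}^d$ let
$$
\Delta_j=\{i:2^{j_k}\le i_k<2^{j_k+1}\text{ for all }k\},\qquad D_j=2^{|j|},\qquad \Sigma_j=\sum_{i\in\Delta_j}\sigma_i^2 .
$$
Let $\Lambda^*$ consist of the finitely supported, coordinatewise nonincreasing profiles that take a constant value $\lambda(j)\in\{0\}\cup\{2^{-h}:h=0,1,\dots\}$ on each $\Delta_j$. This is a lattice, and each member is a finite maximum of rectangular truncations. Define
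$$
\pi^*(\lambda)\propto\prod_{j:\lambda(j)>0}e^{-3D_j}g(\lambda(j)),\qquad g(2^{-h})=\frac1{(h+1)(h+2)} . \tag{2.3}
$$
The weights are summable, since $g$ sums to one and $\prod_j(1+e^{-3D_j})<\infty$. This prior does not depend on $n$, on the operator or on the Sobolev scale.

**Theorem 2.5.** *Assume (1.2). For the hierarchical procedure with hyperprior $\pi^*$, and for the empirical Bayes procedure with penalty $-\log\pi^*$,*
$$
\mathrm E_0\int\|\mu-\mu_0\|^2\,\Pi(d\mu\mid Y)\le C\Big(\sum_j\min\big(\|\mu_0\|_{\Delta_j}^2,\Sigma_j\big)+\frac{(\log\log n)^C}{n}\Big)
$$
*for all $n\ge16$ and $\|\mu_0\|\le R$. The constant $C$ depends only on $d$, $R$ and $(\kappa_i)$. In particular, for every $\mathcal B$ and all $\beta,R>0$, the supremum of the left side over $\|\mu_0\|_\beta\le R$ is at most a constant times the minimax risk.*

The block oracle on the right is classical for estimators [3]. Priors with independent blocks and weights of the form $e^{-cD_j}$ are used for direct problems in [6, 9]. The point here is that the oracle is reached inside $\bigcup_m\mathcal L_m$, although by Theorem 2.4 no single $\mathcal L_m$ suffices.

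**Corollary 2.6.** *Assume (1.2), and consider the one-parameter family $\lambda_i^N=1\{b_i\le N\}$. Let $\hat\mu$ be the hierarchical posterior mean in Theorem 2.5, and let $\hat N$ minimize $\sum_{b_i>N}\hat\mu_i^2+N^H/n$ over $N\in\mathbb N$. Then $\Pi_{\lambda^{\hat N}}(\cdot\mid Y)$ contracts at rate $(\log n)^{d+2}\varepsilon_n(\beta)$ for all $\beta,R>0$.*

### 2.4. Discussion on the scope of the results

The family in Corollary 2.6 has pseudo-dimension one, and in the setting of Theorem 2.4 it lies in $\mathcal L_1$. So the negative results apply to families that contain a good prior for every $\beta$, and in which that prior can be found from the data.

The lower bounds concern uniform contraction over balls, the criterion of [12], and their unfavourable truths depend on $n$. They do not cover priors that are non-diagonal in the singular basis. They also do not restrict priors with infinitely many latent scales, such as products of Student distributions. The hyperpriors in Theorem 2.3 depend on $n$ and on the operator. They establish that the threshold is sharp, and we make no claim that standard hyperpriors adapt above it.

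## 3. Examples

*Link conditions.* Suppose that $\kappa_i\asymp b_i^{-p}$ for some $p\ge0$. This includes direct problems, all cases with $d=1$, and isotropic operators on isotropic Sobolev balls. On $\mathcal S$ we have $|x|-|x^*|=-2p(B(x)-1)$, and $2p\le H$. Hence $\beta_c=0$, in agreement with [7, 12].

*Ordinary Sobolev balls.* Let $d\ge2$, $B(x)=\max_kx_k$ and $P(x)=\sum_kp_kx_k$. Then $H=d+2\sum_kp_k$, and $\mathcal X$ consists of the point $\mathbf 1=(1,\dots,1)$. Write $x\in\mathcal S$ as $B(x)\mathbf 1-v$ with $v\ge0$. Then
$$
\sum_k(1+2p_k)v_k=H(B(x)-1),\qquad |x|-d=d(B(x)-1)-|v| .
$$
The left inequality in (2.2) always holds. The right one is tightest when $v$ is concentrated on a coordinate with $p_k=p_{\max}$. This gives $2\beta_c=d-H/(1+2p_{\max})$, which is (1.3). Integration in one of $d$ variables has $\beta_c=(d-1)/3$. For $d\ge3$ the range below $\beta_c$ contains the Sobolev regularities of functions that jump across a smooth surface.

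*Isotropic operators and anisotropic smoothness.* Let $P(x)=p\max_kx_k$ and $B(x)=\max_k\gamma_kx_k$, with $\gamma_1<\gamma_k$ for $k\ge2$. Near $x^*=(1/\gamma_k)_k$ we have $P(x)=px_1$. The preceding computation, with $x=B(x)x^*-v$, gives
$$
\beta_c=\frac p{1+2p}\sum_{k\ge2}\frac1{\gamma_k}.
$$

*Isotropic operators and mixed smoothness.* Let $d\ge2$, $P(x)=p\max_kx_k$ with $p>0$, and $B(x)=|x|+\gamma\max_kx_k$ with $0\le\gamma\le2p$. On $\mathcal S$,
$$
B(x)-1=\Big(1-\frac{\gamma}{2p}\Big)\big(|x|-|x^*|\big),
$$
so $\beta_c=p/(2p-\gamma)$. For dominating mixed smoothness ($\gamma=0$) this equals $1/2$, however small $p$ is. For $\gamma=2p$ it is infinite, and Theorem 2.2 applies to the whole scale.

## 4. Proof of Lemma 2.1

The log-likelihoods at $X$ and $X'$ differ by the bounded function $\Gamma(\lambda)=\frac12\sum_iw_i(\lambda)(X_i^2-X_i'^2)$. We must show that $\Gamma(\lambda)-\Gamma(\lambda')\ge-\log n$.

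For empirical Bayes, adding the two optimality inequalities cancels the penalty and gives $\Gamma(\lambda)\ge\Gamma(\lambda')$.

For hierarchical Bayes, the law of $\lambda$ has density $e^\Gamma/c$ relative to the law of $\lambda'$, where $c=\mathrm Ee^{\Gamma(\lambda')}$. Thus $\mathrm Ee^{-\Gamma(\lambda)}=1/c$, and by independence $\mathrm Ee^{\Gamma(\lambda')-\Gamma(\lambda)}=1$. Markov's inequality completes the proof. ∎

## 5. Proof of Theorem 2.2

We index regularities by the *level* $z=1/(2\beta+H)$ and write $2\beta(z)=1/z-H$. The unit ball grows with the level, and
$$
\varepsilon_n(\beta(z))^2=n^{-2\beta(z)z}=n^{Hz-1}.
$$
Call $z$ *good* if the minimax exponent is attained at $\beta(z)$. The supremum of the exponents at which the procedure contracts is monotone in $\beta$, so the good levels form a Borel set.

Suppose that the theorem is false. Then this set has a Lebesgue density point $z_0$ with $\beta_0=\beta(z_0)\in(0,\beta_c)$. Let $\nu\ge1$ be an upper bound for $\dim\Lambda_n$. We construct more well-separated members of $\Lambda_n$ than Lemma 9.3 allows.

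### 5.1. Choice of the blocks

Since $\beta_0<\beta_c$, there is $x^*\in\mathcal X$ such that (2.2), with $\beta=\beta_0$, fails at points of $\mathcal S$ arbitrarily close to $x^*$. Being maxima of finitely many linear functions, $P$ and $B$ are affine along all sufficiently short segments starting at $x^*$. We obtain a segment $\omega(u)\in\mathcal S$, $0\le u\le1$, with
$$
|\omega(u)|=D+su,\qquad B(\omega(u))=1+tu,
$$
where $D=|x^*|$, $t\ge0$, and
$$
s>2\beta_0t\qquad\text{or}\qquad s<-Ht. \tag{5.1}
$$
Note that $0<D\le H<1/z_0$.

For $\delta>0$ put $K=2+\lceil z_0t/\delta\rceil$. For $z$ near $z_0$ and small $u>0$, define $y=z+\delta u/2$, $x(z,u)=y\,\omega(u)$ and
$$
e_k(z,u)=|x(z,u)|+1-Hy-2\beta(z+k\delta u)\,B(x(z,u)),\qquad k=0,\dots,K .
$$
Thus $n^{e_k}$ is the order of the largest value of $\sum\theta_i^2$ that the unit ball of level $z+k\delta u$ permits on the block at $x(z,u)$. The numbers $e_k$ increase strictly with $k$. With $z'=z+k\delta u$ we can rewrite them as
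$$
e_k=yD+ysu+(1-y/z')-2\beta(z')ytu .
$$
Hence, as $(z,u)\to(z_0,0)$,
$$
e_k(z,u)=zD+u\big(A_k+o(1)\big),\qquad A_k=z_0(s-2\beta_0t)+\frac{\delta D}2+\frac{(k-\frac12)\delta}{z_0}. \tag{5.2}
$$

We claim that $\delta$ and a ratio $r>0$ can be chosen such that
$$
l\delta D+rA_K<A_{l-2},\qquad l=2,\dots,K. \tag{5.3}
$$
In the first case of (5.1),
$$
A_{l-2}-l\delta D\ge z_0(s-2\beta_0t)-\frac{5\delta}{2z_0}.
$$
This is positive for small $\delta$, and we then take $r$ small. In the second case, $A_K\le z_0(s+Ht)+3\delta/z_0$. This is negative for small $\delta$, and we then take $r$ large.

Fix such $\delta$ and $r$. By (5.2), (5.3) and the choice of $K$, all $(z,u)$ sufficiently close to $(z_0,0)$, with $u>0$, satisfy $e_0(z,u)>0$ and
$$
B(x(z,u))<z+(K-1)\delta u, \tag{5.4}
$$
$$
e_K(z+l\delta u,\,ru)<e_{l-2}(z,u),\qquad l=2,\dots,K. \tag{5.5}
$$

Next fix $m$ so large that
$$
(1+1/K)^m>e(\nu+1)(10eKm)^\nu. \tag{5.6}
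$$
Put $u_j=r^{j-1}u_1$ and
$$
F=\Big\{\sum_{j\le m}k_j\delta u_j:\ k_j\in\{0,\dots,K\}\Big\}.
$$
As $u_1\to0$, this set has bounded cardinality and diameter $O(u_1)$. Since $z_0$ is a density point, the set of $\zeta_0\in[z_0,z_0+u_1]$ for which $\zeta_0+F$ contains a level that is not good has measure $o(u_1)$. We can therefore fix $u_1$ and $\zeta_0$ such that all levels in $\zeta_0+F$ are good, and such that (5.4) and (5.5) hold wherever they are used below. None of these choices depends on $n$.

A *path* $l_1,\dots,l_m\in\{2,\dots,K\}$ defines
$$
\zeta_j=\zeta_{j-1}+l_j\delta u_j,\qquad y_j=\zeta_{j-1}+\delta u_j/2,\qquad x^j=y_j\,\omega(u_j),
$$
and blocks $I_j=\{i:n^{x^j}\le i<2n^{x^j}\}$. The block $I_j$ depends only on $l_1,\dots,l_{j-1}$. Since $V(x^j)=Hy_j$ increases strictly with $j$, the blocks on a path are disjoint for large $n$. On $I_j$,
$$
|I_j|\asymp n^{|x^j|},\qquad \sigma_i^2\asymp n^{Hy_j-1}/|I_j|,\qquad b_i\asymp n^{B(x^j)}. \tag{5.7}
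$$
Define the energies $\mathcal E_{j,k}=n^{e_k(\zeta_{j-1},u_j)}/\log n$, and put $\mathcal E_{j,*}=0$. Iterating (5.5) gives
$$
\mathcal E_{j',K}=o(\mathcal E_{j,l_j-2}),\qquad j'>j. \tag{5.8}
$$

### 5.2. A coupled family of experiments

A *configuration* of length $j\le m$ consists of an initial path $l_1,\dots,l_{j-1}$ and labels $k_1,\dots,k_j$. We require $k_h\in\{*,l_h\}$ for $h<j$ and $k_j\in\{*,0,\dots,K\}$. The number of configurations does not depend on $n$.

To a configuration $\xi$ we attach a random truth. Its normalized coordinates $\theta_i$ are independent $N(0,\mathcal E_{h,k_h}/|I_h|)$ variables on $I_h$, for $h\le j$, and zero elsewhere. If $k_j=k\ne*$, then (5.7) shows that
$$
\mathrm E\|\mu_0\|^2_{\beta(z')}\lesssim1/\log n,\qquad z'=\zeta_{j-1}+k\delta u_j .
$$
So the truth lies in the unit ball of the good level $z'$ with probability tending to one. Consequently a posterior draw $\mu$ satisfies, for every $\eta>0$,
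$$
\Pr\big(\|\mu-\mu_0\|^2\le n^{Hz'-1+\eta}\big)\to1. \tag{5.9}
$$

Let $(G_i)$ be a single array of independent standard normal variables. The normalized data under $\xi$ have the same law as
$$
X_i^\xi=\big(1+\mathcal E_{h,k_h}/|I_h|\big)^{1/2}G_i\quad(i\in I_h,\ h\le j),\qquad X_i^\xi=G_i\quad\text{elsewhere}.
$$
Given $G$, draw $\lambda^\xi$ from the measure $q_n$ for the data $X^\xi$, independently over $\xi$. Define
$$
T_j(\lambda)=\frac1{|I_j|}\sum_{i\in I_j}w_i(\lambda)G_i^2 .
$$
With probability tending to one, the averages of $G_i^2$ and $G_i^4$ over every block are at most $2$ and $4$, respectively. In particular $0\le T_j\le2$.

We claim that, for a configuration $\xi$ of length $j$,
$$
T_j(\lambda^\xi)=o_P(1)\ \text{ if }k_j=0,\qquad T_j(\lambda^\xi)\ge1-o_P(1)\ \text{ if }k_j=K-1. \tag{5.10}
$$
Both statements concern only the law of $(X^\xi,\lambda^\xi)$, so we may prove them in the experiment with the random truth.

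Let $k_j=0$. Apply Lemma 9.1 with $M=\log n$, conditionally on the truth, the data and $\lambda^\xi$. Together with (5.9) it gives
$$
\sum_{i\in I_j}\sigma_i^2w_i\le n^{H\zeta_{j-1}-1+\eta}\log n
$$
with probability tending to one. Since $y_j>\zeta_{j-1}$, (5.7) shows that the average of $w_i$ over $I_j$ tends to zero in probability. The Cauchy–Schwarz inequality gives the first claim.

Let $k_j=K-1$ and $\mathcal E=\mathcal E_{j,K-1}$. On $I_j$ we have
$$
\sigma_i^2\mathcal E\asymp n^{-2\beta(z')B(x^j)}/\log n .
$$
By (5.4) this exceeds $n^{Hz'-1}$ by a power of $n$. As $z'>y_j$, it follows that $|I_j|=o(\mathcal E)$. Moreover $\|\theta\|_{I_j}^2=\mathcal E(1+o_P(1))$, so (5.9) yields
$$
\sum_{i\in I_j}(\mu_i/\sigma_i)^2=\mathcal E(1+o_P(1)).
$$
By (2.1), $\mu_i/\sigma_i$ is the sum of $w_iX_i^\xi$ and a centred normal variable of variance at most one. Therefore
$$
\mathcal E(1+o_P(1))=\sum_{i\in I_j}w_i^2(X_i^\xi)^2\le(|I_j|+\mathcal E)\,T_j(\lambda^\xi),
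$$
which proves the second claim.

Finally, let $\xi,\xi'$ be distinct configurations on a common path, with missing labels read as $*$. Lemma 2.1 gives, with probability tending to one,
$$
\sum_h\big(\mathcal E_{h,k_h}-\mathcal E_{h,k_h'}\big)\big(T_h(\lambda^\xi)-T_h(\lambda^{\xi'})\big)\ge-2\log n. \tag{5.11}
$$

There are finitely many configurations. For each large $n$ we can thus fix an outcome at which the bounds on the block averages, (5.10) and (5.11) all hold, with deterministic remainders $o(1)$. The rest of the argument is deterministic.

### 5.3. Counting the selected profiles

We construct a path and sets $\Xi_j$ of label sequences of length $j$, starting from the set $\Xi_0$ that contains only the empty sequence.

Suppose that $l_1,\dots,l_{j-1}$ and $\Xi_{j-1}$ have been chosen. For $\xi\in\Xi_{j-1}$ write $\tau_k(\xi)=T_j(\lambda^{(\xi,k)})$. By (5.10), $\tau_{K-1}(\xi)-\tau_0(\xi)\ge1-o(1)$. Hence some $l\in\{2,\dots,K\}$ satisfies
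$$
\tau_{l-1}(\xi)-\tau_{l-2}(\xi)\ge1/K. \tag{5.12}
$$
Choose $l_j$ such that (5.12) holds with $l=l_j$ for at least a fraction $1/K$ of $\Xi_{j-1}$, and say that these sequences *split*. Let $\Xi_j$ consist of $(\xi,*)$ for every $\xi\in\Xi_{j-1}$, together with $(\xi,l_j)$ for every $\xi$ that splits. Then
$$
|\Xi_m|\ge(1+1/K)^m .
$$

Take two distinct members of $\Xi_m$, and let $j$ be the first place where they differ. One of them, $\xi^-$, extends $(\xi,*)$ and the other, $\xi^+$, extends $(\xi,l_j)$, for some $\xi$ that splits.

Apply (5.11) to $\xi^-$ and $(\xi,l_j-2)$. The terms with $h<j$ vanish. By (5.8), the terms with $h>j$ are $o(\mathcal E_{j,l_j-2})$, and so is $\log n$. Therefore
$$
T_j(\lambda^{\xi^-})\le\tau_{l_j-2}(\xi)+o(1).
$$
Comparing $\xi^+$ with $(\xi,l_j-1)$ in the same way gives
$$
T_j(\lambda^{\xi^+})\ge\tau_{l_j-1}(\xi)-o(1).
$$
By (5.12), the two values of $T_j$ differ by at least $1/(2K)$ for large $n$.

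Let $Q$ be the probability measure on $I_1\cup\dots\cup I_m$ with mass proportional to $G_i^2/|I_j|$ at $i\in I_j$. Its normalizing constant is at most $2m$. The functions $i\mapsto w_i(\lambda^\xi)$, for $\xi\in\Xi_m$, are thus at mutual $L_1(Q)$-distance at least $1/(4Km)$.

Each $w_i$ is a strictly increasing function of $\lambda_i$, so these functions belong to a $[0,1]$-valued class of pseudo-dimension at most $\nu$. Lemma 9.3, applied with separation $1/(5Km)$, contradicts (5.6). ∎

## 6. Proof of Theorem 2.3

### 6.1. Construction of the prior

We first prove (i). Every $x^0\in\mathcal S$ has a neighbourhood in $\mathcal S$ on which, with $c=|x^0|>0$,
$$
|x|-2\beta_0(B(x)-1)\le c\le|x|+H(B(x)-1),\qquad |x|\le2c. \tag{6.1}
$$
For $x^0\in\mathcal X$ this follows from $\beta_0>\beta_c$. At other points the inequalities are strict, and it follows by continuity. By compactness, $\mathcal S$ can be partitioned into finitely many *sectors*, each satisfying (6.1) with its own constant $c$. The inequalities remain true when $\beta_0$ is replaced by $\beta\ge\beta_0$.

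Write $\log i=y_ix^i$ with $y_i\ge0$ and $x^i\in\mathcal S$, choosing $x^i$ arbitrarily for $i=(1,\dots,1)$. Then
$$
\textstyle\prod_ki_k=e^{y_i|x^i|},\qquad n\sigma_i^2\asymp e^{y_i(H-|x^i|)},\qquad b_i=e^{y_iB(x^i)} .
$$
Assign $i$ to the sector of $x^i$. The sectors will be independent under the prior, so we describe and analyse a single one.

For $h=0,1,\dots,\lceil(\log n)/H\rceil$, let $S_h$ be the set of indices in the sector with $y_i\le h$. These indices satisfy $i_k\lesssim n$, so $\sum_{S_h}\prod_ki_k^{-1}\lesssim(\log n)^d$. Consequently
$$
|S_h|\lesssim e^{2ch}(\log n)^d,\qquad\sum_{i\in S_h}\sigma_i^2\lesssim e^{Hh}(\log n)^d/n. \tag{6.2}
$$

The hyperparameter of the sector is $h$, and the profile is the indicator of $S_h$. These sets are nested, so $\dim\Lambda_n$ is at most the number of sectors. Write $\bar w_i=1/(1+\sigma_i^2)$, which is bounded away from zero on all $S_h$. With $L=(\log n)^{d+2}$, take
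$$
\pi_n(h)\propto\exp\Big(-\tfrac12\sum_{i\in S_h}\big(\bar w_i+\log(1-\bar w_i)\big)-Le^{ch}\Big).
$$
The first term cancels the expected log-likelihood under pure noise; a similar cancellation appears in [9]. The posterior of $h$ is proportional to $e^{\Psi(h)}$, where
$$
\Psi(h)=\tfrac12\sum_{i\in S_h}\bar w_i(X_i^2-1)-Le^{ch}.
$$

### 6.2. The posterior of the hyperparameter

Let $\|\mu_0\|_\beta\le R$. For $h<h'$ put $Q_{h,h'}=\sum_{S_{h'}\setminus S_h}\bar w_i\theta_i^2$. The sum of $\bar w_i(X_i^2-1)$ over $S_{h'}\setminus S_h$ has mean $Q_{h,h'}$ and variance at most $2|S_{h'}|+4Q_{h,h'}$.

Set $\delta=(1-e^{-c})/2$. By Chebyshev's inequality and (6.2), this sum is within
$$
Q_{h,h'}/2+\delta Le^{ch'}
$$
of its mean, except with probability $O(1/L)$. There are $O((\log n)^2)$ pairs. All these bounds therefore hold simultaneously with probability tending to one, uniformly in $\mu_0$. We work on this event.

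Let $h_\beta=\lceil(\log n)/(2\beta+H)\rceil$. For $h>h_\beta$ and $i\in S_h\setminus S_{h_\beta}$ we have $n\le e^{y_i(2\beta+H)}$. By (6.1),
$$
\sigma_i^{-2}b_i^{-2\beta}\lesssim e^{y_i(|x^i|-2\beta(B(x^i)-1))}\le e^{ch}.
$$
Thus $Q_{h_\beta,h}\lesssim R^2e^{ch}$. Since $e^{ch}-e^{ch_\beta}\ge2\delta e^{ch}$, we get $\Psi(h)-\Psi(h_\beta)\le-\delta L$ for large $n$.

On the other hand, if $Q_{h,h'}>10Le^{ch'}$ for some $h'>h$, then $\Psi(h')-\Psi(h)\ge L$. It follows that the posterior concentrates on the values of $h$ for which
$$
h\le h_\beta,\qquad Q_{h,h'}\le10Le^{ch'}\ \text{ for all }h'>h. \tag{6.3}
$$
Every maximizer of $\Psi$ also satisfies (6.3).

### 6.3. The posterior risk

For a coordinate with $\lambda_i=1$, formula (2.1) and the bound $1-\bar w_i\le\sigma_i$ give
$$
\int(\mu_i-\mu_{0,i})^2\,\Pi_\lambda(d\mu\mid Y)\le\sigma_i^2(1+2Z_i^2+2R^2). \tag{6.4}
$$
By (6.2), the sum of the right side over $S_{h_\beta}$ has expectation $O(\varepsilon_n(\beta)^2(\log n)^d)$.

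The omitted coordinates with $b_i>n^{1/(2\beta+H)}$ contribute at most $R^2\varepsilon_n(\beta)^2$. Every other omitted coordinate lies in a shell $S_{h'}\setminus S_{h'-1}$ with $h<h'\le h_\beta$. For such a coordinate, (6.1) gives
$$
\sigma_i^2e^{ch'}\lesssim e^{y_i(H-|x^i|+c)}/n\le b_i^H/n\le\varepsilon_n(\beta)^2. \tag{6.5}
$$
By (6.3), these coordinates contribute $O(L\varepsilon_n(\beta)^2)$ per shell, and there are $O(\log n)$ shells.

The conditional posterior risk is thus $O_P((\log n)^{d+3}\varepsilon_n(\beta)^2)$, uniformly over the ball and over all $h$ satisfying (6.3). Summing over the sectors and applying Markov's inequality proves (i).

For (ii), use finitely many sectors on which $|x|\le c\le|x|+\eta H$. The argument of Section 6.2 then applies to every $\beta>0$. The only other change is an extra factor $e^{\eta Hy_i}\le n^\eta$ in (6.5), and hence in the squared error. ∎

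## 7. Proof of Theorem 2.4

We use the levels of Section 5. Here $\mathcal X=\{x^*\}$ with $x_k^*=1/\gamma_k$, and we put $D=|x^*|$.

Call $a\in\mathcal P$ *active* if $\langle a,x^*\rangle=P(x^*)$. After relabelling the coordinates, every active $a$ has a positive coordinate other than the first. In case (a) we arrange this by making $\gamma_1$ maximal, and in case (b) by making $p_2>0$. For $K>0$ put
$$
v=(x_1^*/2,\,-Kx_2^*,\dots,-Kx_d^*),\qquad P'=\max_{a\text{ active}}\langle a,v\rangle .
$$
Then $P'\to-\infty$ as $K\to\infty$.

Suppose that uncountably many levels are good. Then some good level $z$ is the limit of a strictly decreasing sequence of good levels. Put $\beta=\beta(z)$ and fix $K$ such that
$$
A:=-z(2P'+\beta)>1 .
$$
Choose good levels $z_j=z(1+u_j)$, for $j=1,\dots,m+1$, with $u_j>0$ and with $u_1$ and all ratios $u_{j+1}/u_j$ small. Let
$$
x^j=z(x^*+u_jv),\qquad i^j=\lceil n^{x^j}\rceil,\qquad \tilde\imath^{\,j}=\lceil n^{z(1+u_j/2)x^*}\rceil\ge i^j .
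$$

Let $\mu_0$ have the value $b_i^{-\beta}/(m+2)$ at $i^1,\dots,i^{m+1}$ and be zero elsewhere. Let $\mu^j$ agree with $\mu_0$ at $i^1,\dots,i^{j-1}$, have the value $b_i^{-\beta(z_j)}/(m+2)$ at $\tilde\imath^{\,j}$, and be zero elsewhere. These truths lie in the unit balls of levels $z$ and $z_j$, respectively.

For small $u$ we have $P(x^*+uv)=P(x^*)+uP'$ and $B(x^*+uv)=1+u/2$. Hence the squared normalized signal $\theta_i^2$ of $\mu_0$ at $i^j$ is of order $n^{zD+Au_j}$. That of $\mu^j$ at $\tilde\imath^{\,j}$ is of order $n^{f_j}$, where
$$
0<f_j=zD\Big(1+\frac{u_j}2\Big)+\frac{u_j}{2(1+u_j)}\le zD+u_j .
$$

Generate the data for all these truths with the same noise. Let $\lambda$ and $\lambda^j$ be conditionally independent draws from $q_n$ under $\mu_0$ and $\mu^j$.

The coefficient of $\mu^j$ at $\tilde\imath^{\,j}$ exceeds $\varepsilon_n(\beta(z_j))$ by a power of $n$. At this index a normalized posterior draw equals $w_i\theta_i+O_P(1)$, and $\theta_i\to\infty$. Since $z_j$ is good, this forces $w_{\tilde\imath^{\,j}}(\lambda^j)\to1$ in probability. The profile is nonincreasing and $\sigma_{i^j}\lesssim\sigma_{\tilde\imath^{\,j}}$, so also $w_{i^j}(\lambda^j)\to1$.

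The data under $\mu_0$ and $\mu^j$ differ only at $\tilde\imath^{\,j}$ and at $i^j,\dots,i^{m+1}$. Since $A>1$ and the $u_j$ decrease, the difference of squares at $i^j$ dominates all the others by a power of $n$. Lemma 2.1 gives
$$
w_{i^j}(\lambda)\ge w_{i^j}(\lambda^j)-o_P(1).
$$
Thus, with probability tending to one, $\lambda_{i^j}\ge\sigma_{i^j}^2$ for all $j\le m+1$.

On this event, one of the $m$ components $\phi$ of $\lambda$ satisfies $\phi(i)\ge\sigma_i^2/m$ at two of these points, say $i^j$ and $i^l$ with $j<l$. Put
$$
\bar\imath=\frac1{\log n}\,i^j+\Big(1-\frac1{\log n}\Big)i^l .
$$
The ratio $\sigma_{i^j}/\sigma_{i^l}$ is bounded below by a fixed power of $n$. Log-concavity therefore gives $\phi(\bar\imath)\gtrsim\sigma_{i^l}^2$.

On the rectangle $\bar\imath/2\le i\le\bar\imath$, both $\lambda_i$ and $\sigma_i^2$ are then at least a constant times $\sigma_{i^l}^2$. Since $\sigma_i^2w_i\ge\frac12\min(\lambda_i,\sigma_i^2)$, the total variance of $\Pi_\lambda(\cdot\mid Y)$ is at least a constant times
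$$
\sigma_{i^l}^2\prod_k\bar\imath_k\ \gtrsim\ \frac{n^{V(x^l)-1+x_1^j-x_1^l}}{\log n}\ \ge\ \frac{n^{Hz-1+zx_1^*u_j/2-Cu_l}}{\log n}.
$$
Here $C$ does not depend on the $u_j$. If the ratios $u_{j+1}/u_j$ were chosen small enough, this exceeds $\varepsilon_n(\beta)^2$ by a fixed power of $n$. By Lemma 9.1 the level $z$ is not good, a contradiction. ∎

## 8. Proofs of Theorem 2.5 and Corollary 2.6

Write $\|\cdot\|_j$ for $\|\cdot\|_{\Delta_j}$ and put $\bar\sigma_j=\max_{\Delta_j}\sigma_i$. By (1.2), $\sigma_i\asymp\bar\sigma_j$ on $\Delta_j$, and
$$
\bar\sigma_{j'}^2\lesssim\bar\sigma_j^2\lesssim2^{C|j-j'|}\bar\sigma_{j'}^2\quad(j'\le j),\qquad 1\lesssim n\bar\sigma_j^2\lesssim D_j^C. \tag{8.1}
$$

Let $J_0=\{j:\|\theta\|_j^2>D_j\}$, a finite set. Let $J$ consist of all $j'$ with $j'\le j$ for some $j\in J_0$. By (8.1), $\sum_{j'\le j}\Sigma_{j'}\lesssim\Sigma_j$. Hence
$$
\sum_{j\in J}\Sigma_j+\sum_{j\notin J}\|\mu_0\|_j^2\lesssim\sum_j\min(\|\mu_0\|_j^2,\Sigma_j). \tag{8.2}
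$$

We bound posterior probabilities by mapping each profile to another member of $\Lambda^*$ and comparing the weights $\pi^*e^{\ell_n}$. Such bounds also hold for the point mass at a maximizer of these weights, since for a maximizer the ratio of the weights is at least one. A maximizer exists because the weights are almost surely summable. We can thus treat both procedures together.

### 8.1. Blocks outside $J$

For a finite set $T$ of blocks outside $J$, let $A_T$ be the set of profiles whose nonzero blocks outside $J$ are exactly those in $T$. Setting a profile to zero outside $J$ preserves membership of $\Lambda^*$.

A block $j\notin J$ contributes at most $\frac12\|X\|_j^2\le D_j+\|Z\|_j^2$ to $\ell_n$. Summing over the values of the profile on $T$ gives
$$
q_n(A_T\mid Y)\le\exp\sum_{j\in T}\big(\|Z\|_j^2-2D_j\big).
$$
A probability is at most its own fourth root. Hence $\mathrm E_0q_n(A_T\mid Y)\le\prod_{j\in T}\rho^{D_j}$, with $\rho=\sqrt{2/e}<1$. Summing over all $T$ that contain $j$ yields
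$$
\mathrm E_0\,q_n(\lambda(j)>0\mid Y)\lesssim\rho^{D_j}.
$$

Given $\lambda$, the posterior risk on $\Delta_j$ is at most
$$
2\|\mu_0\|_j^2+1\{\lambda(j)>0\}\,\bar\sigma_j^2\big(2\|Z\|_j^2+D_j\big).
$$
By the Cauchy–Schwarz inequality and (8.1), the second terms contribute at most a constant times $\sum_j\bar\sigma_j^2D_j\rho^{D_j/2}\lesssim1/n$ in total.

### 8.2. Blocks in $J$

Put $W_j(\lambda)=\sum_{i\in\Delta_j}(1-w_i)X_i^2$. Given $\lambda$, the posterior risk on $\Delta_j$ is at most
$$
\bar\sigma_j^2\big(2W_j+2\|Z\|_j^2+D_j\big).
$$
If $\lambda(j)=1$ or $\bar\sigma_j>1$, then $(1-w_i)\theta_i^2=\mu_{0,i}^2/(\sigma_i^2+\lambda_i)\lesssim\mu_{0,i}^2$. In that case $W_j\lesssim\|Z\|_j^2+R^2$.

Otherwise, let $u\le1$ be the smallest power of two that is at least $\max(2\lambda(j),\bar\sigma_j^2)$. It has $O(\log n)$ possible values, each with $g(u)\gtrsim(\log n)^{-2}$. Define
$$
\tilde\lambda(j')=\max\big(\lambda(j'),\,u1\{j'\le j\}\big),
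$$
which is again in $\Lambda^*$. We compare the three factors in the weights of $\lambda$ and $\tilde\lambda$.

First, on $\Delta_j$ the change multiplies $1-w_i$ by at most $3/4$, and it decreases no $w_i$ elsewhere. So the quadratic part of $\ell_n$ increases by at least $W_j(\lambda)/8$.

Second, for $i\in\Delta_{j'}$ with $j'\le j$, monotonicity of $\lambda$ gives
$$
\frac{\sigma_i^2+\tilde\lambda_i}{\sigma_i^2+\lambda_i}\le1+\frac u{\sigma_i^2+\lambda(j)}\le5+\frac{2\bar\sigma_j^2}{\sigma_i^2}.
$$
By (8.1), the logarithmic part of $\ell_n$ decreases by at most $C\sum_{j'\le j}D_{j'}(1+|j-j'|)\lesssim D_j$.

Third, fix $u$ and $\tilde\lambda$. The profiles mapped to $\tilde\lambda$ differ from it only on blocks $j'\le j$ where it equals $u$. Their total prior mass, divided by $\pi^*(\tilde\lambda)$, is at most
$$
\prod_{j'\le j}\frac{2e^{3D_{j'}}}{g(u)}\le e^{C(D_j+N_j\log\log n)},\qquad N_j=\prod_k(j_k+1).
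$$

Combining these bounds and summing over $u$, we find for $\bar\sigma_j\le1$ that
$$
q_n\big(\lambda(j)<1,\ W_j>t\mid Y\big)\le\exp\big(C(D_j+N_j\log\log n)-t/8\big).
$$
Integrating over $t$ shows that the expected posterior risk on $\Delta_j$ is at most a constant times $\bar\sigma_j^2(D_j+N_j\log\log n)$.

Since $N_j\lesssim D_j^{1/2}$, this is $O(\Sigma_j)$ unless $D_j\le(\log\log n)^2$. By (8.1), the remaining blocks contribute $O((\log\log n)^C/n)$ in total. Together with Section 8.1 and (8.2), this proves the oracle inequality. The minimax statement follows from Lemma 9.2(ii). ∎

### 8.3. Proof of Corollary 2.6

Write $\varepsilon_n=\varepsilon_n(\beta)$. All bounds below are uniform over the ball. Theorem 2.5 and Lemma 9.2 give $\|\hat\mu-\mu_0\|^2=O_P(\varepsilon_n^2(\log n)^d)$. Comparing $\hat N$ with $\lceil n^{1/(2\beta+H)}\rceil$ shows that
$$
\sum_{b_i>\hat N}\mu_{0,i}^2+\hat N^H/n=O_P\big(\varepsilon_n^2(\log n)^d\big).
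$$
In particular, $\hat N^H\le n\varepsilon_n^2(\log n)^{d+1}$ with probability tending to one. By (6.4) and Lemma 9.2(i), the retained coordinates then have posterior risk $O_P(\varepsilon_n^2(\log n)^{2d+1})$. Markov's inequality gives the result. ∎

## 9. Auxiliary lemmas

**Lemma 9.1.** *Let $G$ be a Gaussian element of $\ell_2$ with independent coordinates, arbitrary mean and total variance $v>0$. Then $\Pr(\|G\|^2\le v/M)\le e/\sqrt M$ for all $M>0$.*

*Proof.* For $s>0$,
$$
\mathrm Ee^{-s\|G\|^2}\le\prod_i(1+2s\operatorname{var}G_i)^{-1/2}\le(1+2sv)^{-1/2}.
$$
Apply Markov's inequality with $s=M/v$. ∎

**Lemma 9.2.** *Assume (1.2), and let $\mathcal R_n$ be the minimax risk for squared $\ell_2$-loss over $\{\|\mu\|_\beta\le R\}$.*

*(i) For $N\ge1$ we have $\sum_{b_i\le N}\sigma_i^2\lesssim N^H(\log2N)^d/n$.*

*(ii) We have*
$$
\varepsilon_n(\beta)^2\lesssim\sup_{\|\mu\|_\beta\le R}\sum_j\min(\|\mu\|_{\Delta_j}^2,\Sigma_j)\lesssim\mathcal R_n\lesssim\varepsilon_n(\beta)^2(\log n)^d .
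$$

*Proof.* We have $n\sigma_i^2\prod_ki_k\asymp e^{V(\log i)}\le b_i^H$, and $i_k\le b_i^H$ for every $k$. Summation gives (i). The last bound in (ii) follows by using the projection estimator on $\{b_i\le n^z\}$, where $z=1/(2\beta+H)$.

For the first bound in (ii), concentrate $\mu$ on the block that contains $\lceil n^{zx^*}\rceil$, for some $x^*\in\mathcal X$.

For the middle bound, note that $b_i$ varies by a bounded factor on each block. Given $\mu$ in the ball, the ball therefore contains the hyperrectangle with squared half-widths $t_i^2=c\|\mu\|_{\Delta_j}^2/D_j$, for $i\in\Delta_j$, if $c$ is small enough. By [5], the minimax risk over this hyperrectangle is at least $\frac45\sum_it_i^2\sigma_i^2/(t_i^2+\sigma_i^2)$. This is of the required order. ∎

**Lemma 9.3** (Haussler [8]). *Let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $\nu$, let $Q$ be a probability measure, and let $0<\epsilon\le1$. A subset of $\mathcal F$ whose members are at mutual $L_1(Q)$-distance greater than $\epsilon$ has at most $e(\nu+1)(2e/\epsilon)^\nu$ elements.*
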